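\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{{|\!|\!|#1|\!|\!|}}
\DeclareMathOperator{\Fix}{Fix}

\title{ARock: a Short Proof of Global and Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ARock, due to Peng, Xu, Yan, and Yin, seeks a fixed point of a nonexpansive
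operator by random coordinate updates computed from outdated reads. Their main
theorem gives almost sure weak convergence, strong convergence under
demicompactness, and a linear rate under quasi-strong monotonicity.

We give a short proof of the whole theorem, including its explicit step sizes
and rate. The delays are handled once, by the triangle inequality in a space of
sequences. There are no Lyapunov coefficients to design and no lemma on delayed
recursions. The proof also gives the linear rate on the entire step size range
of the almost sure result, with twice the original rate constant.
\end{abstract}

\section{Introduction}
An asynchronous parallel algorithm lets each agent work without waiting for the
others. The price is that an agent computes with data that may have changed by
the time it writes its result. Much of a convergence proof is usually spent
accounting for these changes. This paper shows that, for the ARock framework of
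Peng, Xu, Yan, and Yin~\cite{arock}, one elementary estimate accounts for all of
them.

Let $\cH=\cH_1\times\cdots\times\cH_m\neq\{0\}$ be a product of separable real
Hilbert spaces. Let $T:\cH\to\cH$ be nonexpansive with a nonempty set $\Fix T$
of fixed points. Write $S=I-T$ and $S_ix=(0,\ldots,0,(Sx)_i,0,\ldots,0)$. Given
$x^0\in\cH$ and positive probabilities $p_1,\ldots,p_m$ that sum to one, the
$k$th step of ARock draws an index $i_k$ from this distribution and sets
\begin{equation}\label{eq:update}
x^{k+1}=x^k-\frac{\eta_k}{mp_{i_k}}\,S_{i_k}\hat x^k .
\end{equation}
The point $\hat x^k$ read by the agent may miss any of the last $\tau$ updates
\cite{liuwright,arock}:
\begin{equation}\label{eq:read}
\hat x^k=x^k+\sum_{j\in J(k)}(x^j-x^{j+1}),\qquad
J(k)\subseteq\{k-\tau,\ldots,k-1\},
\end{equation}
where $x^j:=x^0$ for $j<0$. The sets $J(k)$ may be random. With
$p_{\min}=\min_ip_i$, the step sizes satisfy
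\begin{equation}\label{eq:step}
0<\eta_{\min}\le\eta_k\le\frac{c\,mp_{\min}}{2\tau\sqrt{p_{\min}}+1}
\qquad\text{for a constant } c\in(0,1).
\end{equation}

\begin{theorem}[Global and linear convergence]\label{thm:main}
Under \eqref{eq:step} and the sampling Assumption~\ref{as:sampling} below,
$x^k$ converges weakly to a fixed point of $T$ with probability one. The
convergence is strong if $\dim\cH<\infty$ or $T$ is demicompact at $0$. If $S$
is quasi-strongly monotone, then the fixed point $x^*$ is unique, $x^k\to x^*$
strongly with probability one, and $\EE\|x^k-x^*\|^2\to0$ linearly.
\end{theorem}

This is \cite[Theorem~1]{arock}, whose detailed form is
\cite[Theorems~3 and~4]{arock}. We recover those two statements as
Theorem~\ref{thm:as} and Corollary~\ref{cor:original}. The latter follows from
the stronger Theorem~\ref{thm:linear}.

\subsection{Related work}
\textbf{Almost sure convergence.}
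The proof in~\cite{arock} splits the delay error by Young's inequality and
absorbs the pieces in a weighted sum of past increments. It interprets the
resulting Lyapunov function as a tridiagonal metric on $\cH^{\tau+1}$ and applies
stochastic Fej\'er theory~\cite{combettes,robbins} in that space. Hannah and
Yin~\cite{hy1} systematize the choice of Lyapunov coefficients and allow
unbounded delays. Ryu and Yin~\cite[Chapter~6]{ryuyin} give a finite-dimensional
textbook version of the Lyapunov proof. For asynchronous forward-backward
splitting, Traor\'e, Salzo, and Villa~\cite{traore} use a quasi-Fej\'er
inequality in $\cH$ itself, as we do. Their errors are summable by descent of an
objective function, which a general $T$ does not provide.

\textbf{Linear convergence.}
The rate in~\cite{arock} needs a separate induction comparing consecutive
residuals, and two further step size bounds. For contractions and uniform
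sampling, Hannah and Yin~\cite{hy2} obtain sharper rates from a second family of
Lyapunov coefficients. Davis~\cite{davis} treats a more general algorithm, again
with a separate step size condition for the rate.

The simplest earlier analysis of the rate that we know, and the closest to ours,
is by Feyzmahdavian and Johansson~\cite{fj}. For pseudo-contractions on
$\mathbb R^d$ and uniform sampling, they derive a scalar recursion with delayed
terms and apply a general lemma on such recursions. The idea of treating the
delayed terms over the whole run is already present there. We pass to the whole
run first, so that no delayed recursion has to be derived or solved.

\textbf{Other ingredients.}
Viewing $\hat x^k$ as a perturbation of $x^k$ is common to~\cite{arock}
and~\cite{mania}, and the elementary relations
\eqref{eq:moments}--\eqref{eq:descent} below also begin the analysis
in~\cite{arock}. Truncated, exponentially weighted sequence norms come from
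input-output stability theory~\cite{desoer}. Their supremum versions are used
for distributed optimization in~\cite{nedic,tian}. Our passage from summable
errors to weak convergence is the classical argument
of~\cite{robbins,combettes,opial}, with Browder's demiclosedness principle
(see~\cite{bc}). We write out the few lines of it that are needed.

\subsection{Contributions}
\begin{itemize}
\item One estimate, Lemma~\ref{lem:delay}, serves both halves of the theorem.
It replaces the Lyapunov coefficients of~\cite{arock,hy1,hy2,ryuyin}, the
product-space metric and residual induction of~\cite{arock}, and the sequence
lemma of~\cite{fj}. No auxiliary parameter is optimized.
\item Given that estimate, summability of the squared residuals is one
application of the Cauchy--Schwarz inequality. The linear rate follows by
completing a square and applying the triangle inequality.
\item The single condition \eqref{eq:step} gives every conclusion, with
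nonuniform sampling, variable step sizes, inconsistent reads, and infinite
dimension all allowed.
\end{itemize}

\subsection{Notation, definitions, and background}
Let $\cX^k$ be the $\sigma$-algebra generated by $x^j$ and $\hat x^j$ for
$j\le k$, and write $\EE_k=\EE(\,\cdot\mid\cX^k)$. The step size $\eta_k$ is
deterministic or, more generally, $\cX^k$-measurable.

\begin{definition}
$T$ is \emph{nonexpansive} if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. It is
\emph{demicompact at $0$} if each bounded sequence $(y^k)$ with $Sy^k\to0$ has a
strongly convergent subsequence. For $\mu>0$, $S$ is
\emph{quasi-$\mu$-strongly monotone} if $\ip{Sx,x-z}\ge\mu\|x-z\|^2$ for all
$x\in\cH$ and $z\in\Fix T$.
\end{definition}

The operator $S$ is $2$-Lipschitz, and expanding
$\|(x-y)-(Sx-Sy)\|^2\le\|x-y\|^2$ gives
\begin{equation}\label{eq:coco}
\|Sx-Sy\|^2\le2\ip{Sx-Sy,\,x-y}.
\end{equation}
We quote two textbook results. A nonnegative supermartingale converges almost
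surely (a.s.) to a finite limit~\cite[Chapter~11]{williams}. A bounded sequence
in a Hilbert space has a weakly convergent subsequence, and hence converges
weakly if all such subsequences have the same limit~\cite[Chapter~2]{bc}.

\section{Convergence}
Subsection~\ref{sec:as} proves the delay estimate and deduces weak and strong
convergence. Subsection~\ref{sec:linear} deduces the linear rate.

\subsection{Almost sure convergence}\label{sec:as}
The sampling assumption is the one made in~\cite{arock}.

\begin{assumption}\label{as:sampling}
$\mathrm{Prob}(i_k=i\mid\cX^k)=p_i$ for all $i$ and $k$.
\end{assumption}

After a translation, we may assume in all proofs that $0\in\Fix T$. Set
\[
s=\frac1{\sqrt{p_{\min}}}\ge1,\qquad K=s^2+2\tau s,\qquad
h^k=\frac{\eta_k}{m}S\hat x^k,\qquad e^k=\hat x^k-x^k .
\]
The upper bound in \eqref{eq:step} then reads $K\eta_k/m\le c$. Since $S$ is
Lipschitz, each $x^k$ and $\hat x^k$ is a bounded random variable, so its
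moments are finite. Averaging \eqref{eq:update} over $i_k$ gives
\begin{equation}\label{eq:moments}
\EE_k(x^k-x^{k+1})=h^k,\qquad
\EE_k\|x^k-x^{k+1}\|^2=\sum_{i=1}^m\frac{\|h^k_i\|^2}{p_i}\le s^2\|h^k\|^2 .
\end{equation}
For every $z\in\Fix T$, we obtain from \eqref{eq:moments} and \eqref{eq:coco},
respectively,
\begin{align}
\EE_k\|x^{k+1}-z\|^2&\le\|x^k-z\|^2-2\ip{h^k,x^k-z}+s^2\|h^k\|^2,
\label{eq:onestep}\\
K\|h^k\|^2&\le2c\,\ip{h^k,\hat x^k-z}.\label{eq:descent}
\end{align}

The difficulty is that \eqref{eq:onestep} contains $x^k$ where
\eqref{eq:descent} contains $\hat x^k$. We compare the two as whole sequences,
which we write in boldface. For $n\ge1$ and $q\in(0,1]$, define an inner product
and a norm on random sequences indexed by $0\le k<n$:
\[
[\vu,\vv]=\sum_{k=0}^{n-1}q^{-k}\,\EE\ip{u^k,v^k},\qquad
\tn{\vu}=[\vu,\vu]^{1/2}.
\]

\begin{lemma}[Delay estimate]\label{lem:delay}
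For all $n\ge1$ and $q\in(0,1]$, we have
$\tn{\ve}\le\tau s\,q^{-\tau/2}\,\tn{\vh}$.
\end{lemma}

\begin{proof}
Let $d^k=x^k-x^{k+1}$, which is zero for $k<0$. By \eqref{eq:moments}, the
sequence $(d^k)_k$ has norm at most $s\tn{\vh}$. Its shift $(d^{k-j})_k$
therefore has norm at most $q^{-j/2}s\tn{\vh}$. By \eqref{eq:read},
$\|e^k\|\le\sum_{j=1}^{\tau}\|d^{k-j}\|$, and the triangle inequality in weighted
$L^2$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:as}
Under \eqref{eq:step} and Assumption~\ref{as:sampling}, $(x^k)$ converges weakly
a.s.\ to a $\Fix T$-valued random variable. If $T$ is demicompact at $0$, in
particular if $\dim\cH<\infty$, the convergence is strong a.s.
\end{theorem}

\begin{proof}
\emph{The residuals vanish.} Let $r_k=2\|h^k\|\|e^k\|+s^2\|h^k\|^2$. Write
$x^k=\hat x^k-e^k$ in the inner product in \eqref{eq:onestep} and use
\eqref{eq:descent}. This gives
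\begin{equation}\label{eq:fejer}
\EE_k\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac Kc\|h^k\|^2+r_k,\qquad z\in\Fix T .
\end{equation}
Take $q=1$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:delay},
\[
\EE\sum_{k<n}r_k\le2\,\tn{\vh}\,\tn{\ve}+s^2\tn{\vh}^2\le K\tn{\vh}^2 .
\]
Summing the expectations of \eqref{eq:fejer} with $z=0$ therefore yields
$(c^{-1}-1)K\tn{\vh}^2\le\|x^0\|^2$ for every $n$. Hence $\sum_k\|h^k\|^2$ has
finite expectation, and so do $\sum_k\|e^k\|^2$ and $\sum_kr_k$. In particular,
\[
\|Sx^k\|\le\frac m{\eta_{\min}}\|h^k\|+2\|e^k\|\to0\quad\text{a.s.}
\]

\emph{The iterates converge.} By \eqref{eq:fejer}, for each $z\in\Fix T$,
\[
Y_k(z)=\|x^k-z\|^2+\EE_k\sum_{j\ge k}r_j
\]
is a nonnegative supermartingale. Let $Z$ be a countable dense subset of
$\Fix T$ containing $0$. With probability one, $Sx^k\to0$ and $Y_k(z)$ converges
for all $z\in Z$. Fix such an outcome. Then $\|x^k\|^2\le Y_k(0)$ is bounded,
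and $2\ip{x^k,z}=Y_k(0)-Y_k(z)+\|z\|^2$ converges for all $z\in Z$.

If a subsequence of $(x^k)$ converges weakly to $u$, then along it
\eqref{eq:coco} gives
\[
\|Sx^k-Su\|^2\le2\ip{Sx^k-Su,\,x^k-u}\to0,
\]
so $u\in\Fix T$. If $v$ is another such limit, then $u-v$ is orthogonal to $Z$,
hence to $\Fix T$, which contains $u$ and $v$. Thus $u=v$, and $(x^k)$ converges
weakly to $u$. The limit is measurable because its coordinates in an orthonormal
basis are a.s.\ limits of random variables.

If $T$ is demicompact at $0$, every subsequence of $(x^k)$ has a further
subsequence that converges strongly, necessarily to $u$. Hence $x^k\to u$.
\end{proof}

In \cite[Theorem~3]{arock} the conclusion is stated for the tuples
$(x^k,\ldots,x^{k-\tau})$. Their convergence to $(u,\ldots,u)$, weak or strong,
is equivalent to that of $x^k$ to $u$.

\subsection{Linear convergence}\label{sec:linear}
We now apply Lemma~\ref{lem:delay} with $q$ equal to the desired rate.

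\begin{theorem}[Linear convergence]\label{thm:linear}
Under \eqref{eq:step} and Assumption~\ref{as:sampling}, let $S$ be
quasi-$\mu$-strongly monotone. Then $T$ has exactly one fixed point $x^*$,
$x^k\to x^*$ strongly a.s., and
\begin{equation}\label{eq:rate}
\EE\|x^n-x^*\|^2\le\Big(1-\frac{2(1-c)\mu\eta_{\min}}m\Big)^{n}\|x^0-x^*\|^2
\qquad\text{for all }n\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
With $x^*=0$, we have $\mu\|x\|^2\le\ip{Sx,x}\le2\|x\|^2$ for all $x$. So $0$ is
the only fixed point, and $\mu\le2$. It suffices to prove \eqref{eq:rate} for
$\mu<2$, since the case $\mu=2$ follows by letting $\mu\uparrow2$. Put
$\delta=2(1-c)\mu\eta_{\min}/m$ and $q=1-\delta$. Then
$0<\delta\le\delta K\le2\mu c(1-c)<1$.

Take expectations in \eqref{eq:onestep} with $z=0$, subtract $q\,\EE\|x^k\|^2$
from both sides, multiply by $q^{-k}$, and sum over $k<n$. The left side
telescopes, and we complete the square on the right:
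\begin{equation}\label{eq:telescope}
\begin{aligned}
q^{1-n}\,\EE\|x^n\|^2-q\|x^0\|^2
&\le\delta\tn{\vx}^2-2[\vh,\vx]+s^2\tn{\vh}^2\\
&=\frac1\delta\Big(\tn{\vh-\delta\vx}^2-(1-\delta s^2)\tn{\vh}^2\Big).
\end{aligned}
\end{equation}
We show that the last expression is at most zero.

Quasi-strong monotonicity gives
$\delta\|\hat x^k\|^2\le2(1-c)\ip{h^k,\hat x^k}$. Adding \eqref{eq:descent}, we
get $\delta\|\hat x^k\|^2+K\|h^k\|^2\le2\ip{h^k,\hat x^k}$, that is,
\[
\|h^k-\delta\hat x^k\|^2\le(1-\delta K)\|h^k\|^2 .
\]
Let $t=\delta\tau s$ and $B=1-\delta s^2-t$. Then $B-t=1-\delta K>0$, and
$q^\tau\ge1-\delta\tau\ge B$ because $s\ge1$. By the triangle inequality and
Lemma~\ref{lem:delay},
\[
\tn{\vh-\delta\vx}\le\tn{\vh-\delta\hat\vx}+\delta\tn{\ve}
\le\Big(\sqrt{B-t}+\frac t{\sqrt B}\Big)\tn{\vh}\le\sqrt{B+t}\;\tn{\vh}.
\]
The last step holds because $\sqrt{B+t}-\sqrt{B-t}=2t/(\sqrt{B+t}+\sqrt{B-t})$,
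and this denominator is at most $2\sqrt B$ by concavity. As $B+t=1-\delta s^2$,
inequality \eqref{eq:telescope} proves \eqref{eq:rate}.

Finally, \eqref{eq:rate} implies $\EE\sum_n\|x^n\|^2<\infty$, so $x^n\to0$ a.s.
\end{proof}

Theorems~\ref{thm:as} and~\ref{thm:linear} prove Theorem~\ref{thm:main}. It
remains to compare the constants with those of~\cite{arock}.

\begin{corollary}\label{cor:original}
Let Assumption~\ref{as:sampling} hold and let $S$ be quasi-$\mu$-strongly
monotone. For $\beta\in(0,1)$ and $\rho>1$, set
\[
G=\sum_{j=1}^\tau\rho^j,\qquad a=\frac{2\beta\mu\tau G}{m^2p_{\min}},\qquad
b=\frac1{mp_{\min}}+\frac2m\sqrt{\frac{\tau G}{p_{\min}}},
\]
and let $\underline\eta_2$ be the positive root of $a\eta^2+b\eta=1-\beta$. If
$\eta_k\equiv\eta\in(0,\underline\eta_2]$, then for all $n\ge1$,
\[
\EE\|x^n-x^*\|^2\le\Big(1-\frac{2\beta\mu\eta}m\Big)^n\|x^0-x^*\|^2
\le\Big(1-\frac{\beta\mu\eta}m\Big)^n\|x^0-x^*\|^2 .
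\]
\end{corollary}

\begin{proof}
Since $G\ge\tau$, we have $K\eta/m\le b\eta\le1-\beta$. Apply
Theorem~\ref{thm:linear} with $c=1-\beta$ and $\eta_{\min}=\eta$. The second
inequality holds because $2\beta\mu\eta/m\le4\beta(1-\beta)\le1$.
\end{proof}

The weaker of these two bounds is \cite[Theorem~4]{arock}. It is proved there
under an additional restriction $\eta\le\underline\eta_1$, which is therefore
not needed.

\begin{remark}
With uniform sampling, $c=\frac12$, and the largest step allowed by
\eqref{eq:step}, the factor in \eqref{eq:rate} is $1-\mu/(2m+4\tau\sqrt m)$.
Delays $\tau=O(\sqrt m)$ thus change the iteration bound by only a constant
factor, whereas \cite[Remark~4]{arock} requires $\tau=O(m^{1/4})$. We do not
claim the best dependence on $\tau$: the $m^{1/4}$ threshold was already
improved in~\cite{hy2}, and \cite{fj} allows still larger delays in its setting.
The factor $2$ in \eqref{eq:rate} cannot be increased in general. Indeed, for
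$T=-I$, $\tau=0$, uniform sampling, and $\eta_k\equiv c$, we have $\mu=2$, and
both sides equal $(1-4c(1-c)/m)^n\|x^0\|^2$.
\end{remark}

\section{Conclusion}
Measured over a whole run, the read error of ARock is at most
$\tau/\sqrt{p_{\min}}$ times its mean update. This estimate gives almost sure
convergence, and its exponentially weighted form gives the linear rate under the
same step size condition.

\end{document}
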